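# Coordinate Descent for DC Minimization without Randomization: Tight Complexity and Global Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan's method CD-SNCA minimizes a Difference-of-Convex (DC) function $f+h-g$ by solving a nonconvex problem globally along one coordinate at a time. Its guarantees assume that the coordinates are drawn at random. We determine what is lost without randomization. When $h=0$, the discontinuous subdifferential of $g$ costs nothing: after one cyclic sweep, *every* subgradient of the objective is bounded in terms of the distance travelled. The squared residual then falls below $\epsilon$ within $O(n^3/\epsilon)$ steps, and bounded iterates converge on semialgebraic problems. The separable term, usually the harmless one, changes the answer. With $h=\ell\|\cdot\|_1$, the cyclic complexity is $\Theta(n^3/\epsilon+n^4\ell^2/\epsilon^2)$, while random selection needs $O(n/\epsilon)$ steps. Over horizons exponential in $n$, no order fixed in advance avoids the $\epsilon^{-2}$ term. Bounded cyclic iterates can also fail to converge on a semialgebraic problem in five variables.

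## 1 Introduction

We study the DC problem of Yuan (2023):
$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+h(x)-g(x).\tag{1}$$
The following assumptions are in force. ***(i)*** $f$ is convex and $C^1$, and there are constants $0\le c_i\le c$, with $c>0$, such that
$$f(x+\eta e_i)\le f(x)+\nabla_if(x)\eta+\tfrac{c_i}{2}\eta^2\qquad\forall x,\eta,i.\tag{2}$$
***(ii)*** $h(x)=\sum_ih_i(x_i)$, where each $h_i$ is convex and $\ell$-Lipschitz. ***(iii)*** $g:\mathbb R^n\to\mathbb R$ is an arbitrary convex function. ***(iv)*** The initial point satisfies $F(x^0)-\inf F\le\Delta<\infty$.

Yuan's method admits random, cyclic and greedy coordinate selection, but only the random rule is analyzed. We ask whether its distinctive feature, the *global* solution of each one-dimensional subproblem, can take the place of randomization.

**DC programming.** Linearizing $g$ generally yields only critical points. Directional stationarity has been obtained by examining many pieces of $g$ or many directions at one point (Pang, Razaviyayn, and Alvarado 2017; Beck and Hallak 2020). It has also been obtained by randomization (Feng and Yuan 2026; Greenstein and Hallak 2026). A cyclic method does neither, since it examines each direction at a different point.

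**Cyclic and random coordinate descent.** Rates for the cyclic rule use Lipschitz continuity of the gradient to compare partial derivatives at different points (Beck and Tetruashvili 2013; Chorobura and Necoara 2022). On convex quadratics, this rule can lose a factor $n^2$ against the random rule, with the same dependence on accuracy (Sun and Ye 2016). In our problem the exponent of the accuracy changes too. A separation between deterministic and randomized methods is also known in the oracle model for general Lipschitz functions (Jordan et al. 2023).

**Convergence of iterates.** Bounded proximal Gauss–Seidel sequences converge under the Kurdyka–Łojasiewicz (KL) property if the term coupling the variables has a locally Lipschitz gradient (Attouch, Bolte, and Svaiter 2013). In Problem (1), the coupling term need not be differentiable.

**Contributions.** ***(i)*** We prove a sweep inequality that replaces Lipschitz continuity of $\nabla g$ (Lemma 5.2). ***(ii)*** We determine the worst-case complexity of cyclic CD-SNCA up to an absolute constant, for all proximal parameters $\theta\le c/64$ (Theorems 5.3 and 5.6). ***(iii)*** We show that the $\epsilon^{-2}$ term persists for every predetermined order (Theorem 5.6). ***(iv)*** We prove that bounded iterates converge on semialgebraic problems when $h=0$, and that this fails when $h=\ell\|\cdot\|_1$ (Theorems 5.4 and 5.7).

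**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th unit vector, and $x_{\mathcal Y}$ for the restriction of $x$ to an index set $\mathcal Y$. The proximal parameter is $\theta>0$. We set $a_i\triangleq c_i+\theta$ and $a\triangleq c+\theta$.

## 2 Motivating Applications

The models treated by Yuan (2023) include both of the cases that we distinguish.

• **Application I: No Separable Term.** The $\ell_p$ norm eigenvalue problem is $\min_x\frac12\|x\|^2-\|Ax\|_p$. Amplitude-based phase retrieval and one-neuron ReLU regression with nonnegative observations also have $h=0$. In each model, $g$ is nonsmooth and nonseparable.

• **Application II: An $\ell_1$ Term.** Sparse regression uses $f=\frac12\|Ax-b\|^2$ and $h=\ell\|x\|_1$, with $g$ equal to $\ell$ times the sum of the $s$ largest magnitudes in $x$. The kinks of $h$ and $g$ partly cancel. Our hard instances use a different $g$, but exploit the same kind of cancellation.

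## 3 Related Work

The closest guarantees for Problem (1) are the following.

***(i)*** Random coordinates. Deng and Lan (2019), Yuan (2023), and Maskan et al. (2024) prove $O(n/\epsilon)$ bounds for their stationarity measures. Maskan et al. point out that the concave term is harmless in this analysis.

***(ii)*** Cyclic coordinates with a frozen subgradient. Deng and Lan (2019) note that discontinuity of $\partial g$ obstructs the cyclic analysis. They avoid it by holding one subgradient fixed for a whole sweep. For $h=0$ they obtain an $O(1/\epsilon)$ bound for that subgradient, which certifies criticality. We leave the method unchanged and bound all subgradients.

***(iii)*** Cyclic coordinates without rates. Tseng (2001) and Razaviyayn, Hong, and Luo (2013) give conditions under which accumulation points of block methods are coordinate-wise optimal. These results give neither a complexity bound nor convergence of the sequence.

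***(iv)*** Counterexamples. Powell (1973) made exact cyclic minimization circulate near six vertices of a cube. We borrow that pattern and shrink it into the kink of $h$, where the proximal term is too weak to stop it. Nonconvergent sequences for other methods appear in Bolte and Pauwels (2020) and Ríos-Zertuche (2020). The latter also uses a slow spiral.

## 4 Coordinate Descent Methods and Selection Rules

Define
$$\mathcal M_i(x,\eta)\triangleq f(x)+\nabla_if(x)\eta+\tfrac{a_i}{2}\eta^2+h(x+\eta e_i)-g(x+\eta e_i).$$

> **Algorithm 1: CD-SNCA (Yuan 2023).** For $t=1,2,\dots$:
>
> **(S1)** Select a coordinate $i^t$.
>
> **(S2)** Compute a global minimizer $\eta^t$ of $\mathcal M_{i^t}(x^{t-1},\cdot)$.
>
> **(S3)** Set $x^t=x^{t-1}+\eta^te_{i^t}$.

The variant CD-SCA replaces $g$ in (S2) by a linearization at $x^{t-1}$.

By (2), we have $\mathcal M_i(x,\eta)\ge F(x+\eta e_i)+\frac\theta2\eta^2$, with equality at $\eta=0$. Hence (S2) has a solution, and
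$$F(x^t)+\tfrac\theta2(\eta^t)^2\le\min_\eta\mathcal M_{i^t}(x^{t-1},\eta)\le F(x^{t-1}).\tag{3}$$
If $f=\frac c2\|x\|^2$ and $c_i=c$, then $\mathcal M_i(x,\eta)=F(x+\eta e_i)+\frac\theta2\eta^2$. In that case Algorithm 1 is the proximal Gauss–Seidel method.

▶ **Selection Rules.** A *sweep* consists of $n$ consecutive steps that use every coordinate once. A *sweep rule* is any succession of sweeps. The *cyclic rule* repeats $1,\dots,n$. The *random rule* draws each $i^t$ independently and uniformly.

## 5 Theoretical Analysis

The proofs for this section and the next are in Appendix A.

### 5.1 Optimality Analysis

A point $x$ is *critical* if $\partial g(x)$ meets $\nabla f(x)+\partial h(x)$. It is *directionally stationary* if $\partial g(x)$ is contained in that set. Following Yuan, it is *coordinate-wise stationary* if $0$ minimizes $\mathcal M_i(x,\cdot)$ for every $i$.

**Definition 5.1 (Residuals).** For $v\in\partial g(x)$, let
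$$d(x,v)\triangleq\arg\min_d\ \langle\nabla f(x)-v,d\rangle+h(x+d)+\tfrac a2\|d\|^2.$$
We denote by $R^+(x)$ and $R^-(x)$ the maximum and the minimum of $a\|d(x,v)\|$ over $v\in\partial g(x)$.

**Remarks.** ***(i)*** $R^+$ vanishes exactly at directionally stationary points, and $R^-$ exactly at critical points. If $h=0$, then $a\|d(x,v)\|=\|\nabla f(x)-v\|$. Our upper bounds concern $R^+$ and our lower bounds concern $R^-$.

***(ii)*** For $d=d(x,v)$ and every $i$,
$$\mathcal M_i(x,d_i)+\tfrac a2d_i^2\le F(x).\tag{4}$$
Indeed, $\mathcal M_i(x,\eta)-F(x)\le(\nabla_if(x)-v_i)\eta+h_i(x_i+\eta)-h_i(x_i)+\frac a2\eta^2$. The right side is $a$-strongly convex, vanishes at $0$, and is minimized at $d_i$. In particular, coordinate-wise stationarity implies $R^+(x)=0$.

***(iii)*** Averaging (4) over $i$ and using (3) gives the usual bound for the random rule:
$$\min_{t<T}\mathbb E[R^+(x^t)^2]\le 2an\Delta/T.\tag{5}$$

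Within a sweep, a later step can cross a kink of $g$ and change a subgradient by an arbitrarily large amount. The next lemma limits the resulting loss of optimality, with no dependence on $g$.

**Lemma 5.2 (Sweep Inequality).** Suppose that a sweep of CD-SNCA leads from $x^-$ to $x$. Let $S\triangleq\|x-x^-\|_1$.

**(a)** For all $i$ and $\eta$,
$$\mathcal M_i(x,\eta)\ge F(x)-4S\,(\ell+a|\eta|+2aS).$$

**(b)** If $0<\mu\le a$ and $\mathcal M_i(x,\eta)+\frac\mu2\eta^2\le F(x)$, then $\mu^2\eta^2\le16a\ell S+96a^2S^2$.

**(c)** $R^+(x)^2\le n(16a\ell S+96a^2S^2)$. In particular, if $h=0$, then
$$\max_{v\in\partial g(x)}\|\nabla f(x)-v\|\le10\,an\,\|x-x^-\|.\tag{6}$$

### 5.2 Convergence Analysis

**Theorem 5.3 (Complexity of Sweep Rules).** Run CD-SNCA with any sweep rule, and let $T$ be a positive multiple of $n$. Some $t\le T$ satisfies
$$R^+(x^t)^2\le\mathcal E_T\triangleq\frac{192\,a^2n^3\Delta}{\theta T}+16\,an^2\ell\sqrt{\frac{2\Delta}{\theta T}}.$$
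Hence $R^+(x^t)^2\le\epsilon$ is reached within $O(n+T^\star)$ steps, where
$$T^\star\triangleq\frac{a^2\Delta}{\theta}\left(\frac{n^3}{\epsilon}+\frac{n^4\ell^2}{\epsilon^2}\right).$$
Every accumulation point of the iterates is coordinate-wise stationary.

**Remarks.** ***(i)*** The first term of $T^\star$ is what the standard argument gives for $g=0$ under (2), whatever $h$ is. The second term is therefore needed only when both $g$ and $h$ are present. ***(ii)*** By Lemma 5.2(b), the same iterate is an $\mathcal E_T/(n\mu^2)$-approximate coordinate-wise stationary point in Yuan's sense, for the parameter $\theta+\mu$ and any $\mu\in(0,a]$.

**Theorem 5.4 (Convergence of the Iterates).** Let $h=0$, and let $F$ have the KL property, as it does when it is semialgebraic. Every bounded run of CD-SNCA with a sweep rule satisfies $\sum_t\|x^t-x^{t-1}\|<\infty$. Its limit is a coordinate-wise stationary point at which $g$ is differentiable.

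Both theorems fail if $g$ is linearized at each step, even in Application I.

**Proposition 5.5.** Let $F(x)=\frac12\|x\|^2-\|x\|_\infty$, with $n\ge2$ and $c_i=1$. For every $\theta>0$, cyclic CD-SCA converges to a noncritical point from a nonempty open set of initial points.

### 5.3 Lower Bound Analysis

**Theorem 5.6 (Lower Bounds).** There is an absolute constant $\kappa>0$ with the following property. Let
$$f=\tfrac12\|x\|^2,\quad c_i=c=1,\quad h=\ell\|x\|_1,\quad\ell\ge0,\quad0<\theta\le\tfrac1{64},\quad0<\epsilon\le\kappa\Delta.$$
Consider either of these settings.

**(a)** The rule is cyclic, $n\ge12$, and
$$T\le\kappa\,\frac\Delta\theta\left(\frac{n^3}{\epsilon}+\frac{n^4\ell^2}{\epsilon^2}\right).$$

**(b)** The sequence $i^1,\dots,i^T$ is arbitrary but fixed in advance, $n\ge1/\kappa$, and
$$n\le T\le\min\left\{e^{\kappa n},\ \kappa\,\frac{\Delta n^4\ell^2}{\theta\epsilon^2}\right\}.$$

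Then there are a convex piecewise affine $g$, a point $x^0$ with $F(x^0)-\inf F\le\Delta$, and a set $\mathcal Y$ of coordinates such that:

1. The first $T$ subproblems of CD-SNCA have unique solutions, and $x^t_{\mathcal Y}=x^0_{\mathcal Y}$ for all $t\le T$.
2. $R^-(x)^2\ge\epsilon$ for every $x$ with $\|x_{\mathcal Y}-x^0_{\mathcal Y}\|^2\le\epsilon$.

**Remarks.** ***(i)*** Part (a) matches Theorem 5.3 simultaneously in $n,\ell,\Delta,\theta$ and $\epsilon$. General $c$ follows by scaling $F$. ***(ii)*** By part (b), when the $\ell$ term dominates and $T^\star\le e^{\kappa n}$, the cyclic rule is optimal among predetermined orders up to a constant. By (5), the random rule needs only $O(n\Delta/\epsilon)$ steps on the same instances. ***(iii)*** The bounds hold at every point within distance $\sqrt\epsilon$ of the convex hull of the iterates. Averaging or slightly perturbing the output does not help.

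**Theorem 5.7 (Nonconvergence with an $\ell_1$ Term).** Let $\theta,\ell>0$, $n=5$ and $h=\ell\|x\|_1$. There are $c>0$, a convex semialgebraic $g$, and a point $x^0$ such that the following holds for $f=\frac c2\|x\|^2$ and $c_i=c$. The function $F$ is nonnegative, and the cyclic run of CD-SNCA is unique and bounded. Its accumulation points form a circle of positive radius.

## 6 A Hiding Method for Constructing Hard Instances

We build $F$ as a minimum of pieces, one for each time. Each piece has a large slope in some coordinates. Whenever one of those coordinates is selected, the piece is hidden above the others.

Hiding is done by *gates*, which are coordinates that hop across the kink of $h$. A hop of length $\sigma$ uses about $\theta\sigma^2$ of the objective gap, yet lifts a piece by about $\ell\sigma$. This conceals a slope of order $\sqrt{\ell\sigma}$. *Clock* coordinates keep future pieces out of reach, and *frozen* coordinates carry slopes that the method never uses.

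In this section $f,c_i,h,\theta$ are as in Theorem 5.6.

**Definition 6.1 (Plan).** Given $i^1,\dots,i^T$ and $\sigma>0$, a plan consists of the following data.

- A partition of the coordinates into gates $\mathcal G$, clocks $\mathcal C$ and frozen coordinates $\mathcal Y$.
- Slopes $w^0,\dots,w^T\in\mathbb R^n_+$ that vanish on $\mathcal C$, with $\Gamma\triangleq\min_\tau n^{-1/2}\sum_{j\in\mathcal Y}w^\tau_j>0$.
- Targets $z^0,\dots,z^T$, where $z^0_j=\sigma/2$ on $\mathcal G\cup\mathcal C$ and $z^0_j=\Gamma$ on $\mathcal Y$. Step $t$ either leaves the target unchanged or is a *move*. A move reverses the sign of entry $i^t\in\mathcal G$, or adds $\sigma$ to entry $i^t\in\mathcal C$.
- A point $x^0$ with $\|x^0-z^0\|_\infty\le\theta\sigma$ and $x^0_{\mathcal Y}=z^0_{\mathcal Y}$.

The *planned iterate* $x^t$ is obtained from $x^{t-1}$ by setting $x^t_i=(z^t_i+\theta x^{t-1}_i)/(1+\theta)$ for $i=i^t$.

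Let $s^t\triangleq\operatorname{sign}(z^t)$, and let $\nu_t$ count the moves among steps $1,\dots,t$. Define
$$N(\tau,t)\triangleq\sigma^{-2}\sum_{j\ne i^t}(z^\tau_j-z^t_j)^2,\qquad D(\tau,t)\triangleq\{j\ne i^t:s^\tau_j\ne s^t_j\}.$$
The pieces are
$$Q_\tau(x)\triangleq\tfrac12\|x-z^\tau\|^2-\theta\sigma^2\nu_\tau+\sum_jb^\tau_j(x_j),\qquad b^\tau_j(u)\triangleq\ell(|u|-s^\tau_ju)-w^\tau_js^\tau_j(u-x^\tau_j).$$
Each $f+h-Q_\tau$ is affine. Thus $g\triangleq\max_\tau(f+h-Q_\tau)$ is convex and piecewise affine, and $F=\min_\tau Q_\tau$.

**Lemma 6.2 (Hiding).** Suppose that, for $0\le\tau\le T$ and $1\le t\le T$:

- **(H1)** $N(\tau,t)\ge(\nu_\tau-\nu_t)/8$.
- **(H2)** $(w^\tau_{i^t})^2\le\frac\sigma2\sum_{j\in D(\tau,t)}(\ell+w^\tau_j+\frac\sigma4)$.
- **(H3)** Either all slopes vanish on $\mathcal G$, or each gate has the same magnitude in all planned iterates.

Then the planned iterates are the unique run of CD-SNCA from $x^0$, and
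$$F(x^0)-\inf F\le\theta\sigma^2(T+n)+\max_\tau\|w^\tau\|^2.\tag{7}$$
Moreover, $R^-(x)\ge\Gamma/2$ whenever $\|x_{\mathcal Y}-x^0_{\mathcal Y}\|\le\Gamma/2$.

# Appendix

Section A contains the proofs, and Section B discusses the scope of the results.

## A Mathematical Proofs

### A.1 Proof for Lemma 5.2

We first record a standard consequence of (2) and convexity:
$$\|\nabla f(y)-\nabla f(x)\|_\infty\le c\|y-x\|_1,\qquad f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac c2\|y-x\|_1^2.\tag{8}$$
The function $\psi=f-f(x)-\langle\nabla f(x),\cdot-x\rangle$ is nonnegative and satisfies (2). Hence $(\nabla_j\psi(y))^2\le2c\psi(y)$ for all $j$ and $y$. At $y=x+\eta e_i$, the right side is at most $c^2\eta^2$. Changing one coordinate at a time gives the first inequality, and integration gives the second.

**(a)** The case $S=0$ is immediate, so let $S>0$. Relabel the coordinates so that the sweep has order $1,\dots,n$. Denote its steps by $\delta_j$ and its iterates by $y^j=x-\sum_{k>j}\delta_ke_k$.

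Fix $i$ and $\eta$, and take $v\in\partial g(x+\eta e_i)$. Let $\beta\triangleq g(x)-g(x+\eta e_i)+v_i\eta$. Then
$$g(z)\ge g(x)-\beta+\langle v,z-x\rangle\qquad\forall z.\tag{9}$$
Set
$$p\triangleq\nabla f(x)-v,\qquad B\triangleq\|p\|_\infty+\ell,\qquad\phi_j(u)\triangleq p_ju+h_j(x_j+u)-h_j(x_j).$$
We have $|\phi_j(u)|\le B|u|$ and
$$\mathcal M_i(x,\eta)-F(x)=\beta+\phi_i(\eta)+\tfrac{a_i}2\eta^2.\tag{10}$$
For every $j$ and $u\in\mathbb R$,
$$\begin{aligned}
F(x)&\overset{(a)}{\le}\mathcal M_j(y^{j-1},\delta_j+u)\\
&\overset{(b)}{\le}f(y^j)+\nabla_jf(y^{j-1})u+\tfrac{a_j}2(\delta_j+u)^2+(h-g)(y^j+ue_j)\\
&\overset{(c)}{\le}F(x)+\beta+\phi_j(u)+\tfrac{a_j}2u^2+\sum_{k>j}\phi_k(-\delta_k)+2aS|u|+aS^2,
\end{aligned}$$
where step $(a)$ uses $F(x)\le F(y^j)$ and (3); step $(b)$ uses convexity of $f$; and step $(c)$ uses (8), (9) and $|\delta_j|\le S$. Therefore
$$0\le\beta+\phi_j(u)+\tfrac{a_j}2u^2+S(B+2a|u|+aS).\tag{11}$$

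The unknown $B$ can be bounded using (11) itself. We may assume that (10) is negative, so that $\beta\le B|\eta|$. Let $\lambda\triangleq|\eta|+S$. Choose $j$ with $|p_j|=\|p\|_\infty$, and choose $u$ with $|u|=2\lambda$ and $p_ju\le0$. Then $\phi_j(u)\le-2\lambda(B-2\ell)$, and (11) gives
$$0\le B\lambda-2\lambda(B-2\ell)+2a\lambda^2+4aS\lambda+aS^2.$$
Dividing by $\lambda\ge S$ yields $B\le4\ell+2a|\eta|+7aS$. Substitute this into (11) with $(j,u)=(i,\eta)$, and use (10).

**(b)** By part (a),
$$\tfrac\mu2\eta^2\le4\ell S+4aS|\eta|+8aS^2\le4\ell S+\tfrac\mu4\eta^2+\tfrac{16a^2S^2}{\mu}+8aS^2.$$
Rearrange, multiply by $4\mu$, and use $\mu\le a$.

**(c)** By (4), part (b) applies with $\mu=a$ and $\eta=d_i(x,v)$. Sum over $i$. For (6), take $\ell=0$ and use $S^2\le n\|x-x^-\|^2$. ∎

### A.2 Proof for Theorem 5.3

By (3), a sweep from $x^-$ to $x$ decreases $F$ by at least $\frac\theta2\|x-x^-\|^2\ge\theta S^2/(2n)$. Thus one of the first $T/n$ sweeps has $S^2\le2n^2\Delta/(\theta T)$. Lemma 5.2(c) gives the stated bound.

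The same decrease shows that $S\to0$. Hence every accumulation point $\bar x$ is a limit of sweep endpoints. Passing to the limit in Lemma 5.2(a) gives $\mathcal M_i(\bar x,\eta)\ge F(\bar x)$ for all $i$ and $\eta$. ∎

### A.3 Proof for Theorem 5.4

We use Theorem 2.9 of Attouch, Bolte, and Svaiter (2013) in the following form. Let $F$ be a continuous KL function, with limiting subdifferential $\partial F$. Suppose that a bounded sequence satisfies, for some constants $\alpha,\alpha'>0$,
$$F(X^{k+1})+\alpha\|X^{k+1}-X^k\|^2\le F(X^k),\qquad\operatorname{dist}(0,\partial F(X^{k+1}))\le\alpha'\|X^{k+1}-X^k\|.$$
Then $\sum_k\|X^{k+1}-X^k\|<\infty$.

Take $X^k=x^{kn}$. The first condition follows from (3). Since $F$ is locally Lipschitz, $\partial F(x)$ is a nonempty subset of the Clarke subdifferential $\nabla f(x)-\partial g(x)$. The second condition therefore follows from (6).

Each sweep has length $\|X^{k+1}-X^k\|_1$, so the whole run has finite length. Its limit $\bar x$ is coordinate-wise stationary by Theorem 5.3. Then $R^+(\bar x)=0$, which means that $\partial g(\bar x)=\{\nabla f(\bar x)\}$. ∎

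### A.4 Proof for Proposition 5.5

Let $q=\theta/(1+\theta)$. Start at $\mathbf 1+\alpha$, where $\alpha_1>\dots>\alpha_n>q\alpha_1>0$.

When coordinate $i$ is selected, it is the unique largest entry. Hence $\nabla g=e_i$, and the step replaces $\alpha_i$ by $q\alpha_i$. A sweep therefore replaces $\alpha$ by $q\alpha$, which satisfies the same inequalities.

The iterates converge to $\mathbf 1$. There $\partial g(\mathbf 1)$ is the unit simplex, which does not contain $\nabla f(\mathbf 1)=\mathbf 1$. ∎

### A.5 Proof for Lemma 6.2

First, we collect three estimates. By induction,
$$\|x^t-z^t\|_\infty\le\theta\sigma,\qquad|x^{t-1}_{i^t}-z^t_{i^t}|\le(1+\theta)\sigma.\tag{12}$$
Thus $x^t$ has sign vector $s^t$, and its gates have magnitude at least $\sigma/4$. Its frozen coordinates equal $\Gamma$. Together with (H3), this gives
$$b^\tau_j(x^t_j)=0\ \text{ if }s^\tau_j=s^t_j,\qquad b^\tau_j(x^t_j)\ge\tfrac\sigma2(\ell+w^\tau_j)\ \text{ otherwise}.\tag{13}$$
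For every $u\in\mathbb R$, completing the square gives
$$\tfrac12(u-z^\tau_j)^2+b^\tau_j(u)\ge-\tfrac12(w^\tau_j)^2-\theta\sigma w^\tau_j\ge-(w^\tau_j)^2-\tfrac12\theta^2\sigma^2.\tag{14}$$

Second, we solve subproblem $t$. Write $i=i^t$ and $x=x^{t-1}$, so that $x_j=x^t_j$ for $j\ne i$. Define
$$\psi(\eta)\triangleq\tfrac12\|x+\eta e_i-z^t\|^2-\theta\sigma^2\nu_t+\tfrac\theta2\eta^2.$$
Its unique minimizer is the planned step. By (12), its minimum satisfies
$$\psi^*\le\tfrac12\sum_{j\ne i}(x_j-z^t_j)^2-\theta\sigma^2\nu_t+\tfrac12\theta(1+\theta)\sigma^2.\tag{15}$$

If $\nu_\tau=\nu_t$, then $z^\tau=z^t$. Hence $D(\tau,t)=\emptyset$, and (H2) forces $w^\tau_i=0$. By (13), we have $Q_\tau(x+\eta e_i)+\frac\theta2\eta^2\ge\psi(\eta)$, with equality at the planned step.

Now let $\nu_\tau\ne\nu_t$, and write $N=N(\tau,t)$. Since $z^\tau_j-z^t_j\in\sigma\mathbb Z$, (12) implies, for $j\ne i$,
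$$\tfrac12(x_j-z^\tau_j)^2-\tfrac12(x_j-z^t_j)^2\ge(\tfrac12-\theta)(z^\tau_j-z^t_j)^2.$$
Consequently, for every $\eta$,
$$\begin{aligned}
Q_\tau(x+\eta e_i)-\psi^*&\overset{(a)}{>}(\tfrac12-\theta)\sigma^2N+\sum_{j\ne i}b^\tau_j(x_j)-(w^\tau_i)^2-\theta\sigma^2(\nu_\tau-\nu_t+1)\\
&\overset{(b)}{\ge}\sigma^2\big[\tfrac14N-\theta(\nu_\tau-\nu_t+1)\big]\ \overset{(c)}{\ge}\ 0.
\end{aligned}$$
Step $(a)$ uses (14), (15) and $\frac12\theta^2+\frac12\theta(1+\theta)<\theta$. Step $(b)$ uses (13), (H2) and $|D(\tau,t)|\le N$. Step $(c)$ is immediate if $\nu_\tau<\nu_t$, and otherwise follows from (H1) and $\theta\le1/64$. Thus the planned step is the unique global minimizer.

Third, we bound the gap. We have $F(x^0)\le Q_0(x^0)\le\frac12n\theta^2\sigma^2$. By (14), $Q_\tau\ge-\theta\sigma^2T-\|w^\tau\|^2-\frac12n\theta^2\sigma^2$ everywhere. This proves (7).

Finally, let $\|x_{\mathcal Y}-x^0_{\mathcal Y}\|\le\Gamma/2$ and $v\in\partial g(x)$. For some convex combination $\bar w$ of the slopes, $v_j=\Gamma+\ell+\bar w_j$ for all $j\in\mathcal Y$. For these $j$ we have
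$$a\,d_j(x,v)=\bar w_j+\Gamma-x_j,$$
because this value satisfies the optimality condition with $x_j+d_j=(\theta x_j+\Gamma+\bar w_j)/a>0$. Since $\|\bar w_{\mathcal Y}\|\ge n^{-1/2}\sum_{j\in\mathcal Y}\bar w_j\ge\Gamma$, it follows that $a\|d(x,v)\|\ge\Gamma/2$. ∎

### A.6 Proof for Theorem 5.6

In each setting we construct a plan that satisfies (H1)–(H3), has $\Gamma\ge2\sqrt\epsilon$, and makes the right side of (7) at most $\Delta$.

**(a)** We may assume that $n=12m$. Otherwise, let $g$ be independent of the remaining coordinates and start them at zero, where they stay. This changes only $\kappa$.

Let the coordinates congruent to $1,2,0$ modulo $3$ be gates, clocks and frozen, respectively. Every selection of a gate or a clock is a move. Set $x^0_j=z^0_j/(1+2\theta)$ on $\mathcal G$, and $x^0_j=z^0_j$ elsewhere. Each planned gate update then exactly reverses the sign of that entry, so (H3) holds.

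*Condition (H1).* Only $\tau>t$ matters. Let $k=\lfloor(\tau-t)/n\rfloor$. If $k=0$, the moves in $(t,\tau]$ use distinct coordinates other than $i^t$, so $N=\nu_\tau-\nu_t$. If $k\ge1$, the clocks give $N\ge k(4m-1)\ge3mk$, while $\nu_\tau-\nu_t\le8m(k+1)\le16mk$.

*Slopes.* Let $|j-\tau|_n$ denote distance in $\mathbb Z/n\mathbb Z$. At time $\tau$, assign coordinate $j$ the *level* $\max\{0,\lceil|j-\tau|_n/3\rceil-1\}$. For $j\notin\mathcal C$ of level $k$, set
$$w^\tau_j=\omega_k\triangleq\sqrt{\sigma\ell k/2+\sigma^2k^2/16}.$$

*Condition (H2).* Let $i^t$ have level $k$ at time $\tau$. There is nothing to prove if $k=0$, so assume that $k\ge1$. Then $|t-\tau|_n\ge3k+1$.

The coordinates selected an odd number of times between times $\tau$ and $t$ form one of the cyclic arcs $\{\tau+1,\dots,t\}$ and $\{t+1,\dots,\tau\}$. The first arc contains $\tau+1,\dots,\tau+3k$, and the second contains $\tau-1,\dots,\tau-3k$. None of these coordinates is $i^t$.

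Any three consecutive coordinates include a gate. Hence $D(\tau,t)$ contains a gate of each level $0,\dots,k-1$. Since $\omega_r\ge\sigma r/4$, the right side of (H2) is at least
$$\frac\sigma2\sum_{r=0}^{k-1}\Big(\ell+\frac{\sigma(r+1)}4\Big)\ge\omega_k^2.$$

*Choice of $\sigma$.* The coordinates of level at least $m$ form an arc of length $6m-1$, which contains at least $m$ frozen coordinates. Thus $\Gamma\ge\sqrt n\,\omega_m/12$. All levels are at most $2m$, so $\|w^\tau\|^2\le4n\omega_m^2$. Choose $\sigma$ so that
$$n\omega_m^2=\frac{n^2\ell\sigma}{24}+\frac{n^3\sigma^2}{2304}=576\,\epsilon.$$
Then $\Gamma\ge2\sqrt\epsilon$. Each summand is at most $576\epsilon$, so $\sigma^{-2}\ge\kappa_1(n^3/\epsilon+n^4\ell^2/\epsilon^2)$ for an absolute constant $\kappa_1>0$. The right side of (7) is at most $(\kappa\Delta+\epsilon)/\kappa_1+2304\epsilon$. This is at most $\Delta$ for small $\kappa$.

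**(b)** Here $\ell>0$. Extend the given sequence cyclically after step $T$, and let $m=\lfloor n/160\rfloor$. For small $\kappa$, the hypotheses make $m$ as large as we need.

*Partition.* For $0\le t\le T$, let $W_t$ consist of the first $4m$ distinct coordinates selected after step $t$. Assign the coordinates independently and uniformly to $\mathcal G,\mathcal C,\mathcal Y$. We require that $|\mathcal Y|\ge n/4$, and that every $W_t$ contain at least $m$ gates and $m$ clocks. By Hoeffding's inequality, this fails with probability at most
$$e^{-n/72}+2(T+1)e^{-m/18},$$
which is less than $1$ for small $\kappa$. Fix a partition that meets the requirements.

*Moves.* Split the sequence into consecutive *phases* until step $T$ is covered. An odd phase ends when its $m$-th distinct gate appears. An even phase ends when its $m$-th distinct clock appears. Each phase involves at most $4m$ distinct coordinates. Time $0$ is assigned to the first phase.

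In an even phase, each clock moves at its first appearance in that phase. In an odd phase, the last step is a move. Each of the other $m-1$ gates moves at its first appearance if an independent fair coin shows heads. There are no other moves. Set $x^0=z^0$.

*Condition (H1).* The first move after any step uses a different coordinate from that step. Indeed, if the step does not end its phase, the next move is a first appearance in the same phase. If it does, the next move uses the other type of coordinate.

Let $q=\nu_\tau-\nu_t>0$. By the preceding observation, at least $q/2$ of the moves in $(t,\tau]$ avoid $i^t$. If this interval contains no complete even phase, it meets at most one odd phase. No gate then moves twice, so $N\ge q/2$. If it contains exactly $k\ge1$ complete even phases, then $q\le(2k+3)m\le5km$ and $N\ge k(m-1)\ge q/8$.

*Slopes.* Let $\gamma^2=\sigma\ell(m-1)/8$. Set $w^\tau_j=\gamma$ if $j$ is frozen and appears in no phase whose index is within $2$ of that of $\tau$. Set all other slopes to zero. Then (H3) holds, and each $w^\tau$ has at least $n/4-20m\ge n/8$ nonzero entries. Hence $\Gamma\ge\sqrt n\,\gamma/8$ and $\|w^\tau\|^2\le n\gamma^2$.

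*Condition (H2).* If $w^\tau_{i^t}\ne0$, then $i^t$ is frozen and a complete odd phase lies between $\tau$ and $t$. Condition on all coins outside that phase. Each of its $m-1$ randomized gates then belongs to $D(\tau,t)$ independently with probability $1/2$. Therefore
$$\mathbb P\big(|D(\tau,t)|<(m-1)/4\big)\le e^{-(m-1)/8}.$$
For small $\kappa$ we have $(T+1)^2e^{-(m-1)/8}<1$. Some outcome of the coins thus satisfies (H2) for all pairs.

*Choice of $\sigma$.* Choose $\sigma$ so that $n\gamma^2=256\epsilon$. Then $\Gamma\ge2\sqrt\epsilon$, and $\sigma^{-2}\ge\kappa_2n^4\ell^2/\epsilon^2$ for an absolute constant $\kappa_2>0$. Since $T\ge n$, the right side of (7) is at most $2\kappa\Delta/\kappa_2+256\epsilon$. This is at most $\Delta$ for small $\kappa$. ∎

### A.7 Proof for Theorem 5.7

It suffices to treat $\theta=1$ and $\ell=3$. Replacing $F(x)$ by $\theta\lambda^2F(x/\lambda)$, with $\lambda=\ell/(3\theta)$, gives the general case.

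*The function.* Name the variables $u_1,u_2,y_1,u_3,y_2$, in their cyclic order. Let $\chi$ be an odd, piecewise polynomial $C^2$ function with $0\le\chi'\le1$. We require that $\chi(r)=r$ for $|r|\le0.6$ and that $\chi$ be constant for $r\ge0.7$. Define
$$V_1(y)=1+\chi(y_1)\chi(y_2),\qquad V_2=1/V_1,\qquad V_3=1.$$
These functions take values in $[\frac12,2]$.

Subscripts of $u$, $V$ and $s$ are read modulo $3$. Let $s^0=(1,1,1)$, and obtain $s^k$ from $s^{k-1}$ by reversing entry $k$. This sequence runs periodically through six distinct vectors. For a constant $K\ge1$, set
$$P_k=V_{k-1}(y)\,\chi(s^k_{k-1}u_{k-1}),\qquad\Phi_k=P_k+\Big(\chi(s^k_ku_k)-\frac{2P_k-KP_k^2}{V_k(y)}\Big)^2,$$
$$Q_k=\Phi_k+3\big(\|u\|_1-\langle s^k,u\rangle\big),\qquad F=\min_kQ_k.$$
Each of the six functions $\Phi_k$ is semialgebraic and has a bounded Hessian. For large $c$, the function
$$g=3\|y\|_1+\max_k\big\{\tfrac c2\|x\|^2-\Phi_k+3\langle s^k,u\rangle\big\}$$
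is therefore convex and semialgebraic, and $F=\frac c2\|x\|^2+3\|x\|_1-g$. Since $V_{k-1}\le2$, we have
$$Q_k\ge4\sum_{j:\,s^k_ju_j<0}|u_j|\ge0.\tag{16}$$

*The induction.* We take $K$ to be a large absolute constant, and then take $E_{-2}\in(0,K^{-2}]$ sufficiently small. The constants in $O(\cdot)$ below do not depend on $K$, $E_{-2}$ or $k$.

Put $E_j=E_{j-1}-2KE_{j-1}^2$ for $j=-1,0$. Start at $u=(E_{-2},E_{-1},E_0)$ and $y=(\frac12,0)$. The $k$-th update of a $u$-variable changes $u_k$. Let $E_k$ be the value of $V_k(y)|u_k|$ just after it. We prove the following claims by induction.

- **(I1)** After this update, $\operatorname{sign}(u)=s^k$ and $KE_{k-1}^2\le E_{k-1}-E_k\le3KE_{k-1}^2$.
- **(I2)** If $y_i$ is updated next, its step is $-E_{k-1}\,\partial_i\log V_{k-1}(y)+O(E_{k-1}^2)$, and has length at most $E_{k-1}$.
- **(I3)** At all times, $0.45\le\|y\|\le0.55$.

Write $E=E_{k-1}$. The earlier instances of (I1), and the length bound in (I2), show that just before update $k$,
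$$E_j=E(1+O(KE)),\qquad V_j(y)|u_j|=E_j+O(E^2),\qquad j=k-3,k-2,k-1.$$

*Claim (I1).* Consider the line on which $u_k$ varies. Only $s^{k-1}$ and $s^k$ agree with the signs of the other two $u$-variables. By (16), the four remaining pieces are at least $3E/2$ on this line. We also have
$$Q_{k-1}\ge P_{k-1}=E_{k-2}+O(E^2)\ge E+KE^2-O(E^2).$$

Let $r_0$ be the current value of $|u_k|$, let $r$ be the new value of $s^k_ku_k$, and put $\varrho=(2P_k-KP_k^2)/V_k$. The subproblem for $Q_k$ is
$$\min_r\ P_k+(\chi(r)-\varrho)^2+3(|r|-r)+\tfrac12(r+r_0)^2.$$
Its value at $r=0$ is $E+O(E^2)$. For large $K$, this piece alone therefore determines the update.

Comparison with $r=0$ shows that every minimizer is $O(E)$. In that range $\chi(r)=r$ and the objective is strictly convex. Its minimizer is $r=(2\varrho-r_0)/3>0$. Multiplying by $V_k$ gives
$$3(E-E_k)=(E_{k-3}-E)+2KE^2+O(E^2).$$
By induction, $2KE^2\le E_{k-3}-E\le6KE^2+O(E^2)$. This proves (I1) for large $K$.

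*Claim (I2).* On the line where $y_i$ varies, (16) bounds every piece other than $Q_k$ below by $3E/2$. The current value of $Q_k$ is $E+O(E^2)$, so $Q_k$ determines the update.

On this line $P_k=|u_{k-1}|V_{k-1}(y)$. The squared term in $\Phi_k$ and its first two derivatives are $O(E^2)$. The first two derivatives of $Q_k$ are therefore $O(E)$, and the proximal subproblem is strictly convex. Its optimality condition gives
$$\eta=-|u_{k-1}|\,\partial_iV_{k-1}(y)+O(E^2)=-E\,\partial_i\log V_{k-1}(y)+O(E^2).$$
By (I3), $|\partial_i\log V_{k-1}(y)|\le0.7$, which gives the length bound.

*Claim (I3).* The updates of $y_1$ and $y_2$ use $V_1$ and $V_2$, respectively. Let $E$ now denote the latest $E_k$ at the start of a sweep. By (I1) and (I2), the two steps are $-Ey_2/V_1$ and $Ey_1/V_1$, up to errors $O(KE^2)$. Over the sweep, the complex number $\zeta=y_1+\mathrm iy_2$ thus changes to
$$\zeta^+=\zeta\Big(1+\frac{\mathrm iE}{V_1(y)}+O(KE^2)\Big).\tag{17}$$
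Summing (I1) gives $\sum_kKE_k^2\le E_{-2}$. Hence $\log|\zeta|$ has total variation $O(E_{-2})$ along the sweep endpoints. Its change within a sweep is also $O(E_{-2})$. This proves (I3) and completes the induction.

*Conclusion.* By (I1), $E_k$ decreases to $0$, so $u\to0$. We must have $\sum_kE_k=\infty$, since otherwise $E_k\ge E_{k-1}(1-3KE_{k-1})$ would keep $E_k$ bounded away from zero.

By (17), $|\zeta|$ converges to some $\rho\in[0.45,0.55]$. The increments of $\arg\zeta$ are positive, tend to zero, and have an infinite sum. The set of accumulation points is therefore $\{u=0,\ \|y\|=\rho\}$. ∎

## B Discussions

**How much randomness is needed.** Suppose that only the first coordinate of each sweep is drawn uniformly at random. Applying (4) to those steps alone gives $\min_{t<T}\mathbb E[R^+(x^t)^2]\le2an^2\Delta/T$ when $n$ divides $T$. One random index per sweep therefore removes the $\epsilon^{-2}$ term.

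**Scope.** Theorem 5.6 concerns CD-SNCA with $\theta\le c/64$ and an order that does not depend on the problem. It does not cover adaptive rules such as the greedy rule. We have not proved part (b) beyond the horizon $e^{\kappa n}$, whereas part (a) has no such restriction. The hard functions $g$ are built for the purpose, so the cyclic complexity for the particular $g$ of Application II remains open.
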